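# How Well Can Planes, Wedges and Circular Cones Describe a Curved Edge Surface?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mukherjee and Qiu (2011) denoise a three-dimensional (3-D) image after replacing its edge surface locally by a plane, a wedge or a circular cone. We determine the best accuracy that these shapes can deliver for a generic smooth convex object with positive curvature. With $M$ windows and one shape in each, the least misclassified volume has exact order $M^{-1}$ if the windows are dyadic cubes or the cones are left out. It has exact order $M^{-10/7}$ if cones are used in thin slices of cubes. No other arrangement does better: for a generic smooth object, convex or not, every set built from $M$ half-spaces, circular cones, circular cylinders and balls has error at least $cM^{-10/7}$. We apply these bounds to an $n\times n\times n$ image of a generic convex object of this kind, with a jittered design, Gaussian noise, and different $C^2$ intensities on the two sides of the edge. Penalized least squares with sliced windows has mean integrated squared error $O(n^{-12/7})$, the optimal order for images without edges. With cubic windows, its error has exact order $n^{-3/2}(\log n)^{1/2}$.

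*Key Words:* circular cones, constructive solid geometry, contact order, edge surfaces, jump regression, lower bounds, sublevel sets, 3-D image denoising.

## 1 Introduction

The boundary of an organ in a 3-D medical image is usually a curved surface. A denoising procedure that avoids averaging across this surface needs a local model for it. Mukherjee and Qiu (2011) proposed three models: a plane, two crossing half-planes, and a circular cone. They select one in each spherical neighborhood by a BIC criterion and establish consistency. The cone is included to preserve pointed corners. We ask how accurate a description built from these shapes can be when the windows are chosen as well as possible.

For flat pieces, the answer is classical. Polytopes with $M$ facets approximate a smooth convex body with volume error of order $M^{-1}$ (e.g., Gruber 1993, Ludwig 1999). Wedgelets and platelets use flat cuts for image estimation (Donoho 1999, Willett and Nowak 2003). Surflets use polynomial graphs, and quadratic graphs give the error $O(M^{-3/2})$ (Chandrasekaran et al. 2009). In geometric design, there are algorithms for fitting patches of spheres and cylinders (e.g., Wu and Kobbelt 2005). The work closest to ours is Skopenkov et al. (2020), who study cones of a prescribed opening angle that have high-order contact with a surface. We know of no earlier sharp order of approximation by cones.

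A cone contains a straight line through each of its points, so it cannot reproduce the second-order shape of a convex surface. This suggests that cones are no more useful than planes away from corners. We show that this is true in cubic windows and false in thin ones. A suitable cone stays within $O(h^5)$ of the surface along a curved strip of length $h$ and width $h^{5/2}$, and such a strip can be cut out by two tilted planes. About $h^{-7/2}$ strips cover the surface, which gives the exponent $10/7$.

The proof has three major steps. First, we show that a real cone with this property exists at every point of a generic convex surface. Second, we arrange the strips into a partition. Third, we show that no cone does better near a generic point of positive curvature, even if it is very thin, very flat, or has its vertex close to the surface.

Section 2 describes the approximations and a denoising procedure based on them. The theorems are stated in Section 3, and examples are given in Section 4. Section 5 discusses their limitations. All proofs follow as supplemental material.

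## 2 Methodology

Section 2.1 defines the approximation errors, Section 2.2 studies the contact of a cone with a surface, and Section 2.3 describes the estimator.

### 2.1 Tilings and their errors

Let $\Omega=[0,1]^3$. A *body* is a compact region $G\subset\mathbb R^3$ bounded by a $C^\infty$ surface. Its edge surface in the image is $S=\partial G\cap\Omega$. A point of $S$ is *elliptic* if its Gaussian curvature $K$ is positive, *umbilic* if its principal curvatures are equal, and *flat* if both vanish. Bodies carry the $C^\infty$ topology of their boundaries.

A *primitive* is a half-space, a solid circular cone, a solid circular cylinder or a ball. It can be written as $\{\Phi\le0\}$, where

$$\Phi(x)=\rho(x)\cos\alpha-\zeta(x)\sin\alpha-c_0. \tag{1}$$

Here $\rho$ is the distance to an axis and $\zeta$ is the coordinate along it. Cones have $0<\alpha<\pi/2$, cylinders have $\alpha=0$, and half-spaces have $\alpha=\pi/2$. For a ball, $\alpha=0$ and $\rho$ is the distance to the center. In all cases $\Phi$ is 1-Lipschitz.

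A *template* is a half-space, an intersection of two half-spaces, a solid circular cone, or the complement of one of these. These are the three structures of Mukherjee and Qiu (2011). A *tiling* of size $M$ partitions $\Omega$, up to null sets, into windows $W_1,\ldots,W_M$ and assigns a template $T_j$ to each. It represents the set $\widetilde G=\bigcup_j(W_j\cap T_j)$. The tiling is *cubic* if its windows are dyadic cubes, of any sizes. It is *sliced* if each window is the intersection of a dyadic cube with at most two half-spaces.

We consider the infimum of $\operatorname{vol}\{(G\triangle\widetilde G)\cap\Omega\}$ over four classes of sets.

| Error | Sets $\widetilde G$ allowed |
|---|---|
| $e_M^{\rm cube}$ | cubic tilings of size at most $M$ |
| $e_M^{\rm slice}$ | sliced tilings of size at most $M$ |
| $e_M^{\rm flat}$ | Boolean combinations of at most $M$ half-spaces |
| $e_M^{\rm any}$ | Boolean combinations of at most $M$ primitives |

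A Boolean combination may use any number of unions, intersections and complements. The last class therefore also covers spherical and overlapping windows. Clearly $e_{10M}^{\rm any}\le e_M^{\rm slice}\le e_M^{\rm cube}$.

### 2.2 Contact between a cone and an edge surface

A smooth function $F$ of two variables has *order* $k\ge1$ at the origin if it equals $\pm w^2\pm t^k$ in some smooth local coordinates. We use the following standard facts (Arnold et al. 1985). Multiplication by a nonvanishing smooth function preserves the order. Noncritical zeros have order 1, and nondegenerate critical zeros have order 2. If the quadratic part at a critical zero is $Pw^2$ with $P\ne0$, solve $F_w=0$ for $w=w(t)$. The order is then the order of vanishing of the *reduced function* $F(t,w(t))$.

At $p\in S$, take orthonormal coordinates $(t,w,z)$ with origin $p$, in which $\partial G$ is the graph of $g$, with Taylor series

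$$g(t,w)\sim\sum_{j+k\ge2}g_{jk}t^jw^k .$$

The *contact order* of a primitive whose boundary passes smoothly through $p$ is the order of $\Phi(t,w,g(t,w))$.

The $g_{jk}$ depend on the angle $\theta$ of the $t$-axis in the tangent plane. Write $a=g_{20}$, $b=g_{11}$ and $\lambda=g_{02}-g_{20}$. Differentiation in $\theta$ gives

$$b'=2\lambda,\qquad \lambda'=-2b,\qquad g_{30}'=g_{21},\qquad g_{40}'=g_{31}. \tag{2}$$

In suitable orthonormal coordinates $(X,Y)$ of the tangent plane, every circular cone or cylinder tangent to $S$ at $p$ satisfies

$$2z(1+\mu X)=\kappa Y^2+(\kappa-\mu^2/\kappa)z^2,\qquad \kappa\ne0.$$

Its vertex is at $X=-1/\mu$ on the $X$-axis, and its half angle is $\arctan|\mu/\kappa|$. The case $\mu=0$ is a cylinder. Let $z=\varphi(t,w)$ be its graph near $p$.

Suppose $a\ne0$, and put $s=b/(2a)$. The quadratic part of $g-\varphi$ is a multiple of $w^2$ exactly when $\kappa Y^2/2=a(t+sw)^2$. With $m=\mu/\sqrt{1+s^2}$, these cones are

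$$\mathcal C(\theta,m):\quad z\{1+m(w-st)\}=a(t+sw)^2+\Big\{a(1+s^2)-\frac{m^2}{4a}\Big\}z^2 .$$

Up to terms of degree five,

$$\varphi=a(t+sw)^2\{1-m(w-st)+m^2(w-st)^2\}+\{a^3(1+s^2)-am^2/4\}(t+sw)^4 .$$

Consequently,

$$g-\varphi=Pw^2+At^3+Bt^2w+Qt^4+\cdots, \tag{3}$$

where every omitted monomial $t^jw^k$ has $j+2k\ge5$, and

$$\begin{aligned}P&=g_{02}-as^2=K/(4a), & A&=g_{30}-bm/2,\\ B&=g_{21}+am(1-2s^2), & Q&=g_{40}-a^3(1+s^2)+am^2(\tfrac14-s^2).\end{aligned}$$

Put $\Psi=4PQ-B^2$. When $K\neq0$, the reduced function is $At^3+\Psi t^4/(4P)+O(t^5)$. The equation $A=0$ corresponds to the hyperosculation of Skopenkov et al. (2020). We leave the opening angle free and also require $\Psi=0$. Substituting $ams=g_{30}$ shows that, on $\{A=0\}$,

$$\Psi=a(\lambda m^2-2g_{21}m+R), \tag{4}$$

where $R=R(\theta)$ is given by

$$aR=4P\{g_{40}-a^3(1+s^2)-g_{30}^2/a\}+3g_{30}^2-(g_{21}-2sg_{30})^2 .$$

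We need two conditions on the point $p$.

- The point is *regular* if $K\ne0$ and $\Psi$ takes both signs on some compact arc of $\{(\theta,m):A=0\}$ along which $a\neq0$ and $\nabla_{\theta,m}A\ne0$.
- The point is *ordinary* if it is elliptic and not umbilic, and every primitive whose boundary passes smoothly through it has contact order at most 5.

Regularity is an open condition on the Taylor coefficients of degree at most four, because the arc and the two signs persist under small perturbations.

### 2.3 A penalized denoising procedure

Divide $\Omega$ into $N=n^3$ voxels, and let $X_i$ be uniformly distributed in voxel $i$. The design is *shifted* if the $X_i$ form a regular grid with one common random offset. It is *jittered* if they are independent (cf. Korostelev and Tsybakov 1993). We observe the $X_i$ and

$$\xi_i=f(X_i)+\sigma Z_i,\qquad i=1,\ldots,N,$$

where $\sigma>0$ is known and the $Z_i$ are independent standard normal variables, independent of the design. The image $f$ equals $f_1$ on $G$ and $f_0$ elsewhere. Both functions lie in a known ball $\mathcal F$ of $C^2(\Omega)$.

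Let $\mathcal N\subset\mathcal F$ be a sup-norm net of mesh $N^{-2/7}$ with $\log|\mathcal N|=O(N^{3/7})$ (Kolmogorov and Tikhomirov 1959). A *candidate* $u$ equals $u_1$ on $\widetilde G$ and $u_0$ elsewhere, where $(u_0,u_1)\in\mathcal U=\mathcal N^2$ and $\widetilde G$ comes from a sliced tiling of size $M(u)$. The cubes must have side at least $1/n$. Each plane or cone is specified by a point on its axis, a direction vector, $\alpha$ and $c_0$, all with entries in $n^{-4}\mathbb Z\cap[-n,n]$.

For $n\geq2$ there are at most $n^{C_0M}$ such tilings of size $M$, where $C_0$ is an absolute constant. Fix $\Lambda\ge8(C_0+1)$. The estimator $\widehat f$ minimizes the BIC-type criterion

$$\sum_{i=1}^N\{\xi_i-u(X_i)\}^2+\Lambda\sigma^2M(u)\log n . \tag{5}$$

## 3 Some Approximation and Statistical Properties

Constants may depend on the image and on the fixed quantities in Section 2.3, but not on $M$ or $n$. The symbol $\asymp$ denotes upper and lower bounds of the same order.

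**Theorem 3.1** Among convex bodies in the interior of $\Omega$ with $K>0$ everywhere, there is an open dense set on which all boundary points are regular and some boundary point is ordinary. For each body in this set,

$$e_M^{\rm slice}\asymp e_M^{\rm any}\asymp M^{-10/7},\qquad e_M^{\rm cube}\asymp e_M^{\rm flat}\asymp M^{-1}.$$

The rates follow from the next two theorems, which do not assume convexity.

**Theorem 3.2** Let $p\in S$ lie in the interior of $\Omega$.

(i) If $p$ is elliptic, then $e_M^{\rm cube}\ge cM^{-1}$ and $e_M^{\rm flat}\ge cM^{-1}$.

(ii) If $p$ is ordinary, then $e_M^{\rm any}\ge cM^{-10/7}$. An ordinary point exists for an open dense set of all bodies in the interior of $\Omega$.

**Theorem 3.3** (i) For every body, $e_M^{\rm cube}$ and $e_M^{\rm flat}$ are $O(M^{-1})$.

(ii) If $S$ has no flat point, then $e_M^{\rm slice}=O(M^{-4/3})$.

(iii) If every point of $S$ is regular, then $e_M^{\rm slice}=O(M^{-10/7})$.

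The statements about $e_M^{\rm flat}$ and Theorem 3.3(i) are standard, and are included for comparison. Below, $\|\cdot\|$ is the norm of $L^2(\Omega)$ and $\|u\|_n^2=N^{-1}\sum_iu(X_i)^2$.

**Theorem 3.4** Assume the model of Section 2.3.

(i) If every point of $S$ is regular, then $\mathbb E\|\widehat f-f\|_n^2=O(n^{-12/7})$ under either design. If $S$ only has no flat point, the bound holds with an extra factor $(\log n)^{4/7}$. Under the jittered design, both bounds also hold for $\mathbb E\|\widehat f-f\|^2$.

(ii) Let the design be jittered, and let $f_0\ne f_1$ at an elliptic point of $S$ in the interior of $\Omega$. If (5) is minimized only over cubic tilings, or only over tilings without cones, then

$$\mathbb E\|\widehat f-f\|^2\asymp(n^{-3}\log n)^{1/2}.$$

(iii) Let the design be jittered, let $G$ belong to the set in Theorem 3.1, and let $f=1_G$. If the levels are known, so that we take $\mathcal U=\{(0,1)\}$, then the estimator with sliced tilings satisfies

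$$\mathbb E\|\widehat f-f\|^2\asymp(n^{-3}\log n)^{10/17}.$$

The order $n^{-12/7}$ is the optimal order for a $C^2$ image without edges (Stone 1982). For generic convex objects, cones and thin windows together thus make the cost of the edge negligible in (5). Neither does so alone. Theorem 3.2(ii) shows where the improvement stops: no arrangement of the three shapes reaches the order $M^{-3/2}$ of quadratic surflets.

## 4 Worked Examples

First, consider the paraboloid $z=t^2+2w^2$ at the origin. In these coordinates, $A=0$ and $\Psi=m^2-8$. The root $m=2\sqrt2$ gives the circular cone $z+2\sqrt2\,wz+z^2=t^2$, for which

$$g-\varphi=2(w+t^2/\sqrt2)^2+\cdots.$$

Within distance $h$ of the origin, the two surfaces therefore differ by $O(h^5)$ in the tilted slab $|w+z/\sqrt2|\le h^{5/2}$. The tilt lets a window with flat faces follow the curved strip of contact.

Second, the saddle $z=t^2-w^2$ has $A=0$, $\Psi=4-2m^2$ and $\partial_\theta A=2m$ in these coordinates. The origin is regular, so Theorem 3.3(iii) also applies to an open set of saddle-shaped edges.

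Third, consider $z=t^2+2w^2+t^3+w^3+qt^5$. The arguments in Section S.3 show that the origin is regular for every $q$, and ordinary for all but finitely many $q$. For those $q$, a sufficiently magnified patch has exact order $M^{-10/7}$.

Finally, rotating a polygonal approximation of the meridian shows that a smooth convex body of revolution has $e_M^{\rm any}=O(M^{-2})$. A genericity assumption is therefore needed in the lower bound.

## 5 Concluding Remarks

We have found the exact approximation order of planes, wedges and circular cones for generic convex edges. Our lower bounds concern sets assembled from finitely many shapes, and the estimator (5). They are not risk bounds for the original procedure of Mukherjee and Qiu (2011), which refits a shape at every voxel. Nor are they minimax bounds over all estimators. The statistical results use a randomized design, and we give no fast algorithm for (5).

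For a generic nonconvex body, the lower bound is $M^{-10/7}$, whereas our upper bound, in the absence of flat points, is $M^{-4/3}$. Closing this gap would require a construction near the nonregular points, in particular along the curves where $K=0$.

## Supplemental Materials

### S.1 Proof of the lower bounds in Theorem 3.2

Write the surface near $p$ as $z=g(y)$, with $y\in\mathbb R^2$, $g(0)=0$, $\nabla g(0)=0$, and $k_-I\le D^2g\le k_+I$ for some $k_\pm>0$. Let $U_\delta$ be the disc $|y|<\delta$. For a primitive (1), put $F(y)=\Phi(y,g(y))$.

The first lemma is a known type of uniform estimate for simple singularities (cf. Duistermaat 1974). We include its short proof.

**Lemma 1** Suppose that $F_i\to F_\infty$ in $C^\infty$ near $0$, and that $F_\infty$ has order at most 5 there. Then there are $\tau,C>0$ such that, for all large $i$, all $v\in\mathbb R$ and all $\varepsilon>0$,

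$$\operatorname{area}\{Y\in U_\tau:|F_i(Y)-v|\le\varepsilon\}\le C\varepsilon^{7/10}.$$

*Proof.* Use coordinates in which $F_\infty=\pm w^2\pm t^k$, and work in a small fixed rectangle. For large $i$, $|\partial_w^2F_i|\in[1,3]$, and $F_i(t,\cdot)$ has one critical point. Its critical value $q_i(t)$ satisfies $|q_i^{(k)}|\ge c$.

A function whose $k$th derivative has modulus at least $c$ lies within $\beta$ of a given value on a set of length $O(\beta^{1/k})$ (e.g., Carbery et al. 1999). Since the interval is bounded, $\{t:|q_i(t)-v|\le\beta\}$ has length at most $C\beta^{1/5}$ for all $\beta>0$.

On each side of the critical point, the $w$-derivative of $|F_i-q_i(t)|^{1/2}$ is bounded away from zero. Hence $\{w:|F_i-v|\le\varepsilon\}$ has length at most $C\varepsilon(\varepsilon+|q_i(t)-v|)^{-1/2}$. The area is therefore at most

$$C\sum_{j\ge0}\varepsilon(2^j\varepsilon)^{-1/2}(2^j\varepsilon)^{1/5}\le C'\varepsilon^{7/10}.\qquad\blacksquare$$

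The family of cones is not compact, so Lemma 1 alone is insufficient. The next lemma treats all of its degenerations.

**Lemma 2** If $p$ is ordinary, there are $\delta,C>0$ such that every primitive satisfies

$$\operatorname{area}\{y\in U_\delta:|F(y)|\le\varepsilon\}\le C\varepsilon^{7/10}\qquad\text{for all }\varepsilon>0.$$

For half-spaces, the bound is $C\varepsilon$ and only requires $p$ to be elliptic.

*Proof.* Fix a small absolute constant $\eta$, and choose $\delta$ so that $|\nabla g|\le\eta$ on $U_{2\delta}$. We may assume that $\varepsilon$ is small.

*Half-spaces.* If $|\Phi_z|<1/2$, some fixed directional derivative of $F$ exceeds $1/2$, which gives the bound $C\varepsilon$. Otherwise, $F$ or $-F$ is strongly convex. Use polar coordinates about its minimum in the closed disc. Its radial derivative is at least a constant times the radius, which again gives $C\varepsilon$.

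For the other primitives, put $r=\cos\alpha>0$ and $\kappa=r/\rho$. Where $\rho>0$, we have $|\nabla\Phi|=1$ and $D^2\Phi=\kappa\Pi$. Here $\Pi$ is the orthogonal projection onto a subspace of $(\nabla\Phi)^\perp$, of dimension two for balls and one otherwise. We split the set according to the value of $\kappa$ at $(y,g(y))$.

*Step 1: the part where $\kappa\notin[k_-/16,16k_+]$.* Cover $U_\delta$ by $O(\varepsilon^{-1/5})$ squares of side $\varepsilon^{1/10}$. In each, replace $g$ by its Taylor polynomial $\tilde g$ of degree nine, so that

$$|g-\tilde g|\le C_1\varepsilon,\qquad|\nabla\tilde g|\le2\eta,\qquad (k_-/2)I\le D^2\tilde g\le2k_+I .$$

Define $\tilde F$, $\tilde\rho$ and $\tilde\kappa$ using $\tilde g$. Points with $\rho\le2C_1\varepsilon$ project into a strip of area $O(\varepsilon)$. All remaining points under consideration have $|\tilde F|\le C\varepsilon$ and belong to

$$\mathcal O=\{\tilde\rho>0,\ \tilde\kappa\notin[k_-/8,8k_+]\}.$$

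Let $J$ be the Jacobian of $y\mapsto(y,\tilde g(y))$. Then

$$D^2\tilde F=\tilde\kappa J^T\Pi J+\Phi_zD^2\tilde g .$$

Where $|\nabla\tilde F|<\eta$, the vector $\nabla\Phi$ is within $O(\eta)$ of vertical. Thus $|\Phi_z|\ge3/4$, and $J^T\Pi J$ has the rank of $\Pi$, with nonzero eigenvalues in $[1/2,2]$.

At such points of $\mathcal O$, both eigenvalues of $D^2\tilde F$ have modulus at least $k_-/8$. For small $\tilde\kappa$, the second term dominates. For large $\tilde\kappa$, the claim is clear if $\Phi_z>0$ or $\Pi$ has rank two. In the remaining case, one eigenvalue is at least $2k_+$. Testing on the kernel of $J^T\Pi J$ shows that the other is at most $-3k_-/8$.

The function $\tilde F$ is semialgebraic, with complexity bounded independently of the square and the primitive. We use two standard facts about semialgebraic sets of bounded complexity (Yomdin and Comte 2004): a discrete one has bounded cardinality, and a curve in a disc of radius $\beta$ has length $O(\beta)$.

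On $\mathcal O\cap\{|\nabla\tilde F|<\eta\}$, the map $\nabla\tilde F$ thus has bounded multiplicity, and its differential has a bounded inverse. By a change of variables, the part with $|\nabla\tilde F|\le\sqrt\varepsilon$ has area $O(\varepsilon)$.

Now consider the part with $\beta\le|\nabla\tilde F|<\min(2\beta,\eta)$. Each level curve of $\tilde F$ in it is mapped by $\nabla\tilde F$ to a curve of length $O(\beta)$, so it has length $O(\beta)$ itself. By the coarea formula, this part contributes $O(\varepsilon)$. The part with $|\nabla\tilde F|\ge\eta$ also contributes $O(\varepsilon)$, because its level curves have bounded length.

Summing over dyadic $\beta$ and over the squares gives $O(\varepsilon^{4/5}\log(1/\varepsilon))$, which is $O(\varepsilon^{7/10})$.

*Step 2: the part where $\kappa\in[k_-/16,16k_+]$.* Suppose that no $\delta$ and $C$ work. Then there are $\delta_i\to0$, primitives and numbers $\varepsilon_i$ for which this part, $E_i$, satisfies

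$$\operatorname{area}(E_i)/\varepsilon_i^{7/10}\to\infty. \tag{6}$$

In particular, $\varepsilon_i\to0$. On $E_i$ we have $\rho\asymp r_i$. If $r_i\le1/2$, then (1) confines $\zeta$ to an interval of length $O(r_i^2+\varepsilon_i)$. Hence $\operatorname{diam}E_i=O(r_i+\varepsilon_i)$ in all cases. By (6), $r_i>\varepsilon_i$ eventually, so the diameter is $O(r_i)$.

Translate $E_i$ to contain the origin and rescale it by $1/r_i$. Along a subsequence, its normalized area measure converges weakly. Taking points that approach a point in the support of the limit, we obtain $y_i\in E_i$ such that

$$\liminf_i\frac{\operatorname{area}\{y\in E_i:|y-y_i|<\tau r_i\}}{\operatorname{area}(E_i)}>0\qquad\text{for every }\tau>0. \tag{7}$$

Put $F_i(Y)=r_i^{-2}\{F(y_i+r_iY)-F(y_i)\}$. The derivatives of $\rho$ of order $j\geq1$ are $O(\rho^{1-j})$. So, on a fixed small disc, each derivative of $F_i$ of order at least two is bounded uniformly in $i$.

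It suffices to establish the conclusion of Lemma 1 along a subsequence. The numerator in (7) is then at most $Cr_i^2(\varepsilon_i/r_i^2)^{7/10}\le C\varepsilon_i^{7/10}$, which contradicts (6).

If $|\nabla F_i(0)|\to\infty$ along a subsequence, that conclusion follows by integrating in the direction of $\nabla F_i(0)$. Otherwise, we may assume that $F_i\to F_\infty$ in $C^\infty$ and $r_i\to r_\infty$. We show that $F_\infty$ has order at most 5.

If $r_\infty>0$, a subsequence of the primitives converges to a primitive whose boundary passes smoothly through $p$. The order of $F_\infty$ is its contact order, which is at most 5 because $p$ is ordinary.

If $r_\infty=0$, the primitives are cones. Since $\nabla F(y_i)=O(r_i)$, their axes become vertical. Passing to the limit in (1) gives

$$F_\infty(Y)=|Y-Y_0|\pm\tfrac12Y^TD^2g(0)Y+\text{an affine function},$$

with $Y_0\ne0$. Rotate so that $Y_0=(-1/k,0)$ with $k>0$. Apart from affine terms and terms of degree at least five,

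$$|Y-Y_0|=\tfrac12kY_2^2-\tfrac12k^2Y_1Y_2^2+\tfrac12k^3Y_1^2Y_2^2-\tfrac18k^3Y_2^4 .$$

We need only consider a degenerate critical point, which requires the minus sign in $F_\infty$. The $(1,1)$ entry of the Hessian is then negative, so its kernel is spanned by a vector $(v_1,v_2)$ with $v_2\ne0$.

If $v_1\ne0$, the cubic term is nonzero on the kernel, and the order is 3. If $v_1=0$, then $D^2g(0)=\operatorname{diag}(k',k)$, where $k'\ne k$ because $p$ is not umbilic. The quartic coefficient of the reduced function is $k^3(k-k')/(8k')\ne0$, so the order is 4. $\blacksquare$

*The lower bounds.* Given $\widetilde G$, call $y\in U_\delta$ *missed* if the segment $\{(y,z):|z-g(y)|\le\varepsilon\}$ lies entirely inside or entirely outside $\widetilde G$. Half of that segment is then misclassified. It suffices to show that at least half of $U_\delta$ is missed, for $\varepsilon$ of the claimed order.

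If $\widetilde G$ is built from $M$ primitives, $y$ is missed whenever $|F(y)|>\varepsilon$ for each of them. By Lemma 2, the other points have area at most $CM\varepsilon^{7/10}$, or $CM\varepsilon$ if all primitives are half-spaces. Taking $\varepsilon=cM^{-10/7}$ or $\varepsilon=c/M$ proves the bounds for $e_M^{\rm any}$ and $e_M^{\rm flat}$.

For cubic tilings, the part of a plane or conical surface in a cube of side $d$ is covered by the $\varepsilon$-neighborhoods of $O(1+d/\varepsilon)$ lines. This is clear for a plane. For a cone whose axis is within $4d$ of the cube, use generators with angular spacing $c\varepsilon/d$ about the axis. If the axis is at distance $\rho_0>4d$, use spacing $c\varepsilon/\rho_0$ over an angular range $O(d/\rho_0)$.

For any line, the set of $y\in U_\delta$ with $(y,g(y))$ within $2\varepsilon$ of it has area $O(\varepsilon^{3/2})$. If the slope of the line exceeds one, this set has diameter $O(\varepsilon)$. Otherwise, it lies in a strip of width $4\varepsilon$, and strong convexity of $g$ limits each lengthwise section to length $O(\sqrt\varepsilon)$.

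The faces and the template of one cube therefore account for an area $O((d+\varepsilon)\sqrt\varepsilon)$ of points that are not missed. Take $\varepsilon=c/M$. For each dyadic $d\ge M^{-1/2}$, only $O(d^{-2})$ cubes of side $d$ come within $\varepsilon$ of the patch. There are at most $M$ smaller cubes. The relevant side lengths thus sum to $O(\sqrt M)$. The area not missed is $O(\sqrt c)$, which is small enough for small $c$. $\blacksquare$

The genericity statement in Theorem 3.2(ii) is proved in Section S.3.

### S.2 Proof of Theorem 3.3

Starting from $\Omega$, split every dyadic cube that meets $S$ until its side is $h$. This gives $O(h^{-2})$ cubes. Those that do not meet $S$ can be classified exactly. Using a tangent plane in each of the others gives error $O(h^2)$, which proves (i).

*Choice of cones for (iii).* Consider a cube $\mathcal Q$ of side $h$ containing $p_0\in S$. Regularity is open and $S$ is compact. Hence there is a solution $(\theta_0,m_0)$ of $A=\Psi=0$ at $p_0$, with $|a|,|P|,|\nabla A|\ge c$ and $|m_0|\le C$ uniformly in $p_0$.

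Measure $\theta$ from a smooth local frame. The implicit function theorem extends this solution to a map $p\mapsto(\theta(p),m(p))$ with bounded derivative, on a neighborhood of fixed size, such that

$$A=0,\qquad\Psi=O(|p-p_0|). \tag{8}$$

In a fixed ball about $p$, the cone $\mathcal C(\theta(p),m(p))$ is a graph with uniformly bounded derivatives.

*Choice of windows.* Take a unit-speed curve $\gamma$ on $\partial G$, of bounded curvature, that passes through $p_0=\gamma(0)$ in the $w$-direction. Let $(t,w,z)$ be the coordinates of $x$ in the frame chosen at $\gamma(\tau)$. With all coefficients evaluated there, define the affine function

$$\ell_\tau(x)=w+\frac{B}{2aP}z .$$

Its gradient has a bounded $\tau$-derivative, and its inner product with $\gamma'(\tau)$ is $1+O(|\tau|)$. So $\partial_\tau\ell_\tau(x)=-1+O(h)$ for $x\in\mathcal Q$ and $\tau=O(h)$. Also, $\ell_0=O(h)$ on $\mathcal Q$.

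Put $\tau_j=jh^{5/2}$, for $|\tau_j|\le Ch$ with $C$ sufficiently large. For small $h$, the sets

$$W_j=\mathcal Q\cap\{\ell_{\tau_j}\ge0>\ell_{\tau_{j+1}}\}$$

partition $\mathcal Q$ into $O(h^{-3/2})$ sliced windows, and $|\ell_{\tau_j}|\le2h^{5/2}$ on $W_j$. Assign to $W_j$ the cone at $\gamma(\tau_j)$, choosing the side that agrees with $G$.

*The error.* If $x=(t,w,z)\in W_j$ is misclassified, then $z$ lies between $g(t,w)$ and $\varphi(t,w)$. Since $t,w=O(h)$, we have $z=O(h^2)$. The bound on $\ell_{\tau_j}$ gives $w=O(h^2)$. Hence $z=at^2+O(h^3)$, and

$$w+\frac{Bt^2}{2P}=O(h^{5/2}).$$

By (3) and (8),

$$g-\varphi=P\Big(w+\frac{Bt^2}{2P}\Big)^2+\frac{\Psi}{4P}t^4+O(h^5)=O(h^5).$$

All misclassified points are therefore within $O(h^5)$ of $\partial G$. Their volume is $O(h^5)$, and there are $O(h^{-7/2})$ windows.

The argument still holds if each $\ell_{\tau_j}$ and each defining function $\Phi$ is changed by $O(h^5)$ on $\Omega$. In particular, any cylinder can be replaced by a cone with a sufficiently small angle. This proves (iii).

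*Part (ii).* Near an elliptic point, take $m_0=0$ and let $\theta_0$ be a zero of $g_{30}$. Such a zero exists because $g_{30}(\theta+\pi)=-g_{30}(\theta)$. Every other nonflat point is not umbilic. Near it, take a direction with $ab\ne0$ and put $m_0=2g_{30}/b$. By compactness, we can arrange $|a|\ge c$ and $|m_0|\le C$.

Keep $\theta$ and $m$ constant across the cube, so that $A=O(h)$. Repeat the construction with $\ell_\tau=w$ and $\tau_j=jh^2$. Now (3) gives $g-\varphi=O(h^4)$, with $O(h^{-3})$ windows. Perturbations of size $O(h^4)$ are harmless as before. $\blacksquare$

### S.3 Proof of Theorem 3.1

It remains to prove the genericity statements. At an elliptic point, $a$ and $P$ are nonzero for all $\theta$. Define the real analytic, $\pi$-periodic function

$$V(\theta)=4\lambda g_{30}^2-4bg_{21}g_{30}+b^2R .$$

Where $b\ne0$, the equation $A=0$ means $m=2g_{30}/b$. Then (4) gives $\Psi=aV/b^2$, and $\partial_mA\ne0$.

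*Regular points that are not umbilic.* The zeros of $b$ are the two principal directions, and $\lambda$ has opposite signs at them. If $V$ takes both signs between consecutive principal directions, the point is regular. This happens whenever $g_{30}\ne0$ at both, because $V=4\lambda g_{30}^2$ there.

Suppose that $g_{30}=0$ at a principal direction, say $\theta=0$. Put $\Delta=g_{21}^2-\lambda R$ there. The whole line $\theta=0$ lies in $\{A=0\}$. If $\Delta>0$, then (4) has a simple root on this line. At that root, $|\partial_\theta A|=|g_{21}-\lambda m|=\sqrt\Delta$, so the point is regular.

For any value of $\Delta$, (2) gives

$$V(\theta)=-4\lambda\Delta\theta^2+O(\theta^3).$$

If $\Delta<0$, then $V$ has the sign of $\lambda$ on both sides of this direction, just as when $g_{30}\ne0$. If $\Delta=0$ and $V'''(0)\ne0$, it has that sign on one side. One side is enough to produce a sign change, provided that the other principal direction supplies both sides.

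Call a principal direction *degenerate* if $g_{30}=\Delta=0$. We have shown that the point is regular unless both principal directions are degenerate, or one is degenerate and has $V'''=0$.

Both exceptions have codimension at least three. Indeed, $R$ equals $(4P/a)g_{40}$ plus a function of the coefficients of degree at most three. In a principal frame, the first exception thus determines $g_{30}$, $g_{03}$ and $g_{40}$ in terms of the other coefficients. The second determines $g_{30}$, $g_{40}$ and $g_{31}$, since $V'''(0)$ is affine in $g_{31}$ with slope $96\lambda^2P/a\ne0$.

*Regular umbilics.* Here $b=\lambda=0$ for all $\theta$. At a simple zero of $g_{30}$, we have $\partial_\theta A=g_{21}\ne0$, and (4) changes sign as $m$ varies. The point is therefore regular unless its cubic form has no simple real root. Such a form is the cube of a linear form, which is a condition of codimension two. Together with the two umbilic conditions, this exception has codimension four.

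The exceptional elliptic 4-jets thus lie in a semialgebraic set of codimension at least three. By Thom's transversality theorem (Golubitsky and Guillemin 1973), the jets of a dense set of surfaces avoid any finite union of submanifolds of codimension greater than two. Convex bodies with all points regular are therefore dense among those with $K>0$. They form an open set by compactness and the openness of regularity.

*Ordinary points.* Every body has an elliptic point. By an arbitrarily small local perturbation, make it nonumbilic with $g_{30}\ne0$ in both principal directions. Half-spaces then have contact order at most 2. Balls have contact order at most 3, because a degenerate contact has a principal direction as its kernel and the sphere has no cubic term.

A cone or cylinder can have contact order above 4 only if it is some $\mathcal C(\theta,m)$ with $A=\Psi=0$. This forces $b\ne0$, $V(\theta)=0$ and $m=2g_{30}/b$. Since $V$ is analytic and not identically zero, there are finitely many solutions.

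Adding a quintic form to $g$ leaves these solutions unchanged. It adds its value in direction $\theta$ to the $t^5$ coefficient of the corresponding reduced function. An arbitrarily small quintic form can therefore make all these coefficients nonzero, and the point becomes ordinary.

Under further small perturbations, the solutions stay near the original finite set, so their $t^5$ coefficients stay nonzero. An ordinary point thus exists on an open dense set of bodies. This completes the proof of Theorem 3.2. Intersecting the two open dense sets and applying Theorems 3.2 and 3.3 proves Theorem 3.1. $\blacksquare$

### S.4 Proof of Theorem 3.4

We use the complexity regularization argument of Barron and Cover (1991). Put

$$L(u)=(\Lambda/8)M(u)\log n+\log|\mathcal U|,$$

so that $\sum_ue^{-L(u)}\le1$. With $d=u-f$, let

$$D_u=\frac1{4\sigma^2}\sum_i\{d(X_i)^2-2\sigma Z_id(X_i)\}.$$

The estimator minimizes $D_u+2L(u)$. Conditionally on the design, the mean of $e^{-D_u}$ is $\exp\{-N\|d\|_n^2/(8\sigma^2)\}$. Under the jittered design, independence and the uniform boundedness of $d$ also give $\mathbb Ee^{-D_u}\le e^{-cN\|d\|^2}$.

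Let $\|\cdot\|_*$ be $\|\cdot\|_n$ under either design, or $\|\cdot\|$ under the jittered design. Summing over candidates gives

$$\mathbb E\exp\{cN\|\widehat f-f\|_*^2-D_{\widehat f}-L(\widehat f)\}\le1 .$$

By Jensen's inequality and the minimizing property, every candidate $u$ satisfies

$$cN\,\mathbb E\|\widehat f-f\|_*^2+\mathbb EL(\widehat f)\le\frac{N\|u-f\|^2}{4\sigma^2}+2L(u). \tag{9}$$

The same inequality holds for the restricted classes in (ii).

Let $\nu\in\{1,4/3,10/7\}$ be the applicable exponent in Theorem 3.3. Take the tiling of Section S.2 with $M\asymp(N/\log n)^{1/(1+\nu)}$. For large $n$, its cubes have side greater than $1/n$. Its parameters can be chosen bounded, so rounding changes its defining functions by $O(n^{-4})=o(M^{-\nu})$, which is harmless.

Approximate $f_0$ and $f_1$ from $\mathcal N$. The right side of (9), divided by $N$, is then at most

$$C\{N^{-4/7}+(N^{-1}\log n)^{\nu/(1+\nu)}\}.$$

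The first term is absent when the levels are known. Since $10/17>4/7>1/2$, this proves all the upper bounds.

For the lower bounds, take $\nu=1$ in (ii) and $\nu=10/7$ in (iii). In both cases, (9) also gives

$$\mathbb EM(\widehat f)\le C(N/\log n)^{1/(1+\nu)}.$$

Choose the patch in Section S.1 so small that $|f_1-f_0|\ge c$ on it. For every admissible candidate $u$, half of $U_\delta$ is missed with $\varepsilon=cM(u)^{-\nu}$. On each corresponding segment, $u$ is uniformly Lipschitz, whereas $f$ jumps at the midpoint. Hence $\|u-f\|^2\ge cM(u)^{-\nu}$. A second use of Jensen's inequality yields

$$\mathbb E\|\widehat f-f\|^2\ge c\{\mathbb EM(\widehat f)\}^{-\nu}\ge c'(N^{-1}\log n)^{\nu/(1+\nu)}.\qquad\blacksquare$$
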